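# A sharp consistency threshold for circular density estimation by local trigonometric moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Di Marzio, Fensore, Panzera and Taylor estimate a circular density by matching local trigonometric moments of the data with those of a sin-polynomial of fixed degree $p$. We let the degree vary with the sample size $n$, for independent data and a von Mises kernel of concentration $\kappa$. For deterministic $p\ge1$ and $\kappa$, the mean integrated squared error tends to zero at every square integrable density if and only if $\kappa\to\infty$, $p\kappa=o(n^2)$ and $\kappa\ge c_*p-c_{**}\log p-O(1)$. The constants $c_*\approx0.7904$ and $c_{**}\approx0.9084$ are explicit. For even degrees we also find the effective Fourier cut-off and the exponential rate at which the estimator explodes below the threshold. Over ellipsoids of analytic densities, the best maximal risk among even degrees has order $n^{-1}\log n$, and we determine its constant.

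**Keywords and phrases:** Analytic densities, circular kernels, generalized Charlier polynomials, Painlevé equations, sin-polynomials, universal consistency, von Mises density.

## 1. Introduction

Directions and times of day are recorded as points on a circle. Their density is commonly estimated with a von Mises kernel [7], whose bias does not benefit from more than two derivatives. Kernels of higher order [12] reduce the bias. Wrapped flat-top kernels [11] go further, and reach the rate $n^{-1}\log n$ for analytic densities.

Di Marzio, Fensore, Panzera and Taylor [4] take another route. Near a point $\theta$ they model the density by a polynomial of degree $p$ in $\sin(\cdot-\theta)$. They fit it by equating kernel-weighted trigonometric moments with their sample versions. Their theory is for fixed $p$, and the rates improve as $p$ increases. It is then natural to ask how large the degree can be.

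On the real line, the same construction with a Gaussian weight of variance $1/\kappa$ gives the kernels of [13]. Their Fourier transforms are $e^{-\omega^2/2\kappa}\sum_{j\le p/2}(\omega^2/2\kappa)^j/j!$. These lie in $(0,1]$, so no degree makes the estimator unstable. See [6] for the choice of kernel order, and [10] for Euclidean moment matching of low degree. On the circle, however, the sine folds back at a right angle from the estimation point. The kernel must be concentrated enough to hide the fold from the polynomial.

In this paper we find how much concentration is needed. With the von Mises kernel and deterministic tuning, consistency at every square integrable density holds if and only if

$$\kappa\to\infty,\qquad p\kappa=o(n^2),\qquad \kappa\ge c_*p-c_{**}\log p-O(1).$$

The first two conditions control bias and variance in the usual way. The third has no counterpart for the Gaussian-based kernels. It concerns a regime of statistical interest: over ellipsoids of analytic densities, even degrees attain the rate $n^{-1}\log n$, but only when $p$ and $\kappa$ both have order $\log n$. To our knowledge, these estimators have not been studied before with growing degree.

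The proofs start by expressing the estimator through a generalized Charlier polynomial. We borrow the recurrence relations for these polynomials from Smet and Van Assche [9]. Their link with Painlevé differential equations is due to Filipuk and Van Assche [5] and Clarkson [2]. We also use Crum's transformation [3], the Liouville–Green approximation and summation by residues (see [8]). The new steps are the reduction to these polynomials and the resulting two-sided estimates, which are uniform in degree, concentration and frequency.

Section 2 solves the estimating equations for every degree. Section 3 gives the large sample results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. The estimators

Let $\Theta_1,\dots,\Theta_n$ be independent angles with density $f$. Integrals in $u$ are over $[-\pi,\pi)$. Let $\mathcal T_{2m}$ be the space of real trigonometric polynomials of degree at most $m$. Let $\mathcal T_{2m+1}$ consist of those of degree at most $m+1$ with no constant term.

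**Definition 2.1.** For $\kappa>0$, the estimator $\hat f(\theta;p)$ is the component $\beta_0$ of the solution of

$$\sum_{j=0}^p\frac{\beta_j}{j!}\int e^{\kappa\cos u}g(u)\sin^ju\,du=\frac1n\sum_{i=1}^ne^{\kappa\cos(\Theta_i-\theta)}g(\Theta_i-\theta),\qquad g\in\mathcal T_p. \tag{2.1}$$

Since $\mathcal T_p$ is rotation invariant, this is the system of [4] with the von Mises kernel. By transposition, it is nonsingular if and only if exactly one $L_p\in e^{\kappa\cos u}\,\mathcal T_p$ satisfies

$$\int L_p(u)\sin^ju\,du=\mathbf 1\{j=0\},\qquad 0\le j\le p. \tag{2.2}$$

In that case $L_p$ is even and $\hat f(\theta;p)=n^{-1}\sum_iL_p(\Theta_i-\theta)$. We call $L_p$ the *equivalent kernel*, and put $\lambda_\ell:=\int L_p(u)\cos(\ell u)\,du$. As $\cos 2ju$ is a polynomial in $\sin^2u$, (2.2) gives

$$\lambda_\ell=1\quad\text{for even }\ell\in[0,p]. \tag{2.3}$$

The odd harmonics are not directly constrained, and they will be the source of the instability.

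### 2.1. Even $p$

Put $p=2m$, $t:=\kappa^2/4$ and $\vartheta:=t\,\partial/\partial t$. Let $R$ be the monic orthogonal polynomial of degree $m$ for the inner product

$$\langle P,Q\rangle:=\sum_{k=0}^\infty P(k)Q(k)\frac{t^k}{k!\,(k+m)!},$$

and let $h:=\langle R,R\rangle$. In the operator $R(\vartheta)$, the coefficients of $R$ stand on the left and are not differentiated.

**Result 2.1.** *For $p=2m$ and every $\kappa>0$, system (2.1) is nonsingular and*

$$L_p(u)=\frac{R(\vartheta)e^{\kappa\cos u}}{2\pi h}=(-1)^me^{\kappa\cos u}\,U(-\cos u),$$

*where $U$ is a polynomial of degree $m$ with nonnegative coefficients.*

*Proof.* See Appendix. □

### 2.2. Odd $p$

**Result 2.2.** *For $p=2m+1$ and every $\kappa>0$, system (2.1) is nonsingular. There is $\alpha\in(0,1)$, depending only on $m$ and $\kappa$, such that*

$$L_{2m+1}=(1-\alpha)L_{2m}+\alpha L_{2m+2}.$$

*Proof.* See Appendix. □

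**Remark 2.1.** For $m=0$ this is a rearrangement of formula (2.6) of [4]. Nonsingularity is asserted in [4] with a brief appeal to orthogonality. We include a proof because the matrix of (2.1) is not a Gram matrix.

## 3. Large sample results

Write $c:=\kappa/p$, and define $s=s(c)\in(0,1)$ by $c=2\sqrt s/(1-s^2)$. Put

$$\Phi(c):=\frac12\log\frac{1-s}{s}-\frac1{1+s},\qquad \rho(c):=\frac1{1+s}\sqrt{\frac{1+3s}{1-s}}.$$

Then $\rho>1$ and $\rho^2\asymp1+c$, where $\asymp$ means that the ratio lies between two positive constants. Also $d\Phi/dc=-1/\{c(1+s)\}$, and $\Phi$ decreases from $+\infty$ to $-\infty$. Let $s_*\approx0.1493$ be the root of $\log\{(1-s)/s\}=2/(1+s)$, and define

$$c_*:=\frac{2\sqrt{s_*}}{1-s_*^2}\approx0.7904,\qquad c_{**}:=c_*(1+s_*)\approx0.9084 .$$

Thus $\Phi(c_*)=0$.

### 3.1. The equivalent kernel

In this subsection $p\ge2$ is even. With $\mathcal I_\nu$ the modified Bessel function of the first kind, set

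$$d_\nu:=h^{-1}R(\vartheta)\{2\nu\,\mathcal I_\nu(\kappa)/\kappa\}.$$

This is an entire function of $\nu$. By Result 2.1, $d_\nu=\lambda_{\nu-1}-\lambda_{\nu+1}$ at the integers. For $r\ge0$ define the continuous function

$$\varphi(c,r):=(r-1)\log\frac{ec}2-\frac r2\log r-\frac{r-1}2\log|r-1|+\int_0^c\Big\{\sqrt{r^2+v^2s(v)}-r-\frac{s(v)}{1-s(v)}\Big\}\frac{dv}v .$$

**Result 3.1.** *Let $p\ge2$ be even, $\kappa>0$ and $\nu\ge2$. Assume that $\nu\ge p$, or that $\nu$ is at distance at least $1/2$ from the odd integers. Then $d_\nu$ has the sign of $(\nu-1)(\nu-3)\cdots(\nu-p+1)$ and, with absolute constants,*

$$|d_\nu|\asymp\frac{\nu\,\exp\{p\,\varphi(c,\nu/p)\}}{\kappa\,(1-s)^{1/2}(\nu^2+\kappa^2s)^{1/4}} .$$

*Proof.* See Appendix. □

Two quantities summarize the kernel:

$$N:=p\,\rho(c),\qquad \Lambda:=p^{-1}e^{p\Phi(c)} .$$

**Result 3.2.** *Fix $c_0>0$. There are constants $C,\epsilon>0$ such that, for all even $p\ge2$ and $\kappa\ge c_0p$,*

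*i) $|\lambda_\ell-\mathbf 1\{\ell\le N\}|\le Ce^{-\epsilon|\ell-N|/\sqrt\kappa}$ for $\ell\ge p$;*

*ii) $|\lambda_\ell-1|\le C\Lambda\,\ell p^{-1/2}e^{-\epsilon\ell^2/p}+Ce^{-\epsilon p}$ for $0\le\ell<p$;*

*iii) $\epsilon\sqrt p\,\Lambda^2-C\sqrt\kappa\le\int L_p^2\,du-N/\pi\le C\sqrt p\,\Lambda^2+C\sqrt\kappa$.*

*Proof.* See Appendix. □

Suppose $c$ is fixed and $p\to\infty$. If $c>c_*$, the estimator behaves like a Fourier series truncated at frequency $N$, and $\int L_p^2\sim N/\pi$. If $c<c_*$, then $\int L_p^2\asymp p^{-3/2}e^{2p\Phi(c)}$.

### 3.2. Consistency

Let $\mathrm{MISE}:=E\int\{\hat f(u;p)-f(u)\}^2du$. Our main result covers degrees of both parities, bounded or not.

**Result 3.3.** *Let $p=p_n\ge1$ and $\kappa=\kappa_n>0$ be deterministic sequences. Then $\mathrm{MISE}\to0$ for every square integrable density $f$ if and only if*

*i) $\kappa\to\infty$;*

*ii) $p\kappa/n^2\to0$;*

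*iii) $\kappa-c_*p+c_{**}\log p$ is bounded below.*

*Proof.* See Appendix. □

**Remark 3.1.** The failure affects ordinary densities. If $p\to\infty$ through even values and $\limsup\kappa/p<c_*$, then $|\lambda_1-\lambda_3|=|d_2|$ grows at least exponentially in $p$. The integrated squared bias then diverges whenever the first and third trigonometric moments of $f$ are nonzero. This includes every non-uniform von Mises density, whatever the sample size.

### 3.3. Analytic densities

Let $f_\ell:=E[e^{\mathrm i\ell\Theta_1}]$. For fixed $\gamma,M>0$, let $\mathcal F$ be the set of densities with $\sum_{\ell\ge1}e^{2\gamma\ell}|f_\ell|^2\le M$. Define

$$J(c):=\min_{0\le r\le\rho(c)}\{\gamma r-\varphi(c,r)\},\qquad \mathcal E(\gamma):=\max_{c>c_*}\frac{J(c)}{\gamma\rho(c)} .$$

**Result 3.4.** *We have $0<\mathcal E(\gamma)<1$ and, with the infimum over even $p\ge2$ and $\kappa>0$,*

$$\inf_{p,\kappa}\ \sup_{f\in\mathcal F}\mathrm{MISE}\sim\frac1{\mathcal E(\gamma)}\,\frac{\log n}{2\pi\gamma n}.$$

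*Any deterministic sequence of such pairs $(p,\kappa)$ with maximal risk $O(n^{-1}\log n)$ satisfies $p\asymp\kappa\asymp\log n$ and $\liminf\kappa/p>c_*$.*

*Proof.* See Appendix. □

The Fourier series estimator with cut-off $\lceil(2\gamma)^{-1}\log n\rceil$ has maximal risk asymptotic to $\log n/(2\pi\gamma n)$. Local moments therefore match its rate, with relative efficiency $\mathcal E(\gamma)$.

## 4. Discussion

For large degrees, the ratio $p/\kappa$ cannot asymptotically exceed $1/c_*\approx1.265$. This suggests keeping any joint search over $p$ and $\kappa$ inside the region $\kappa>c_*p$. That advice is asymptotic: we have not evaluated the constants in Result 3.2 or run simulations.

The results concern the von Mises kernel, independent data and deterministic tuning. We have not treated the derivative estimators. For other kernels the link with Charlier polynomials is lost, and it is open whether they have a linear threshold.

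## Appendix

Below, $C$ and $\epsilon$ are positive constants that may change from line to line. They never depend on $p$, $\kappa$, $\nu$, $\ell$ or $n$.

**Proof of Result 2.1.** For a polynomial $P$, the function

$$P(\vartheta)e^{\kappa\cos u}=\sum_kP(k/2)(\kappa\cos u)^k/k!$$

is $e^{\kappa\cos u}$ times a polynomial in $\cos u$ of the same degree as $P$. Every such product arises from exactly one $P$. For $0\le j\le m$, the beta integral gives

$$\frac1{2\pi}\int\sin^{2j}u\;P(\vartheta)e^{\kappa\cos u}du=\frac{(2j)!}{4^jj!}\sum_k\frac{P(k)t^k}{k!(k+j)!}=\frac{(2j)!}{4^jj!}\Big\langle P,\prod_{i=j+1}^m(k+i)\Big\rangle .$$

The last product is monic of degree $m-j$. Conditions (2.2) separate by parity. The even part of $L_p$ is $P(\vartheta)e^{\kappa\cos u}$ with $\deg P\le m$, and its conditions hold exactly when $P=R/(2\pi h)$. The odd part is $\sin u\,P(\vartheta)e^{\kappa\cos u}$ with $\deg P<m$. Its conditions make $P$ orthogonal to itself, so $P=0$.

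The zeros $k_1<\dots<k_m$ of $R$ are positive, and consecutive zeros are strictly separated by an integer [1, Chapter II, Theorem 4.1]. Hence $k_i>i-1$. With $(\cdot)_j$ the rising factorial,

$$(k_i-k)(-k)_j=(-k)_{j+1}+(k_i-j)(-k)_j .$$

By induction on the number of factors, $(-1)^mR(k)=\prod_i(k_i-k)$ equals $(-k)_m$ plus a nonnegative combination of the $(-k)_j$ with $j<m$. Now $(-\vartheta)_j=(-t)^j\partial_t^j$, and

$$-\partial_t\big(t^{-a}e^{-2v\sqrt t}\big)=\big(at^{-a-1}+vt^{-a-1/2}\big)e^{-2v\sqrt t}.$$

Taking $v=-\cos u$ shows that $U$ has nonnegative coefficients. □

**Proof of Result 2.2.** The odd part and its conditions are those of degree $2m+2$, so it vanishes. By Result 2.1, the even elements of $e^{\kappa\cos u}\mathcal T_{2m+2}$ satisfying (2.2) for $j\le2m$ form the line through $L_{2m}$ and $L_{2m+2}$. We need the points of this line at which $\mu(L):=\int e^{-\kappa\cos u}L(u)\,du$ vanishes. Odd powers of $\cos u$ integrate to zero and $U(0)=|R(0)|/(2\pi h)>0$, so $(-1)^m\mu(L_{2m})>0$ for every $m$. Thus there is exactly one such point, and it lies strictly between the two kernels. □

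From now on $p=2m\ge2$, unless stated otherwise. A prime denotes the derivative $\partial=2\vartheta$ with respect to $x:=\log\kappa$, at fixed $p$.

Let $R_j$ be the monic orthogonal polynomials for $\langle\cdot,\cdot\rangle$. Write $h_j:=\langle R_j,R_j\rangle$ and $kR_j=R_{j+1}+b_jR_j+a_jR_{j-1}$. Then $b_j>0$, $a_0=0$, and $a_j=h_j/h_{j-1}$ for $j\ge1$. By [9, Theorem 2.1],

$$b_j+b_{j-1}-j+m+1=jt/a_j,\qquad (t-a_j)(t-a_{j+1})=t(b_j-j)(b_j-j+m). \tag{A.1}$$

We also use the Toda relations [2, Theorems 3.2 and 3.3]:

$$\vartheta\log h_j=b_j,\qquad \vartheta b_j=a_{j+1}-a_j. \tag{A.2}$$

**Lemma A.1.** *The function $y:=1-2a_m/t$ lies in $(0,1)$, and $y=s(ce^\xi)$ with $|\xi|\le\min(p^{-2},10\kappa^{-2})$.*

*Proof.* Put $B:=2b_m$. Take $j=m$ in (A.1), and eliminate $b_{m-1}$ and $a_{m+1}$ by (A.2). This gives

$$B=\frac{p-y'/2}{1-y},\qquad (1+y)\{\kappa^2(1+y)-2B'\}=4B(B-p). \tag{A.3}$$

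Eliminating $B$ yields the Painlevé-type equation

$$(1-y^2)y''+y(y')^2=4p^2y-\kappa^2(1-y^2)^2. \tag{A.4}$$

By Heine's formula, $R_j$ and $t^{-j}h_j$ are analytic at $t=0$, with values $k(k-1)\cdots(k-j+1)$ and $j!/(j+m)!$. So $y$ is analytic in $t$ and vanishes at $0$. Then (A.4) gives $y\sim\kappa^2/\{4(p^2-1)\}$ as $\kappa\to0$.

The normalized weight of $\langle\cdot,\cdot\rangle$ has moment generating function $e^{-mv/2}\mathcal I_m(\kappa e^{v/2})/\mathcal I_m(\kappa)$. Hence $(2k-\kappa)/\sqrt\kappa$ tends to a standard normal variable as $\kappa\to\infty$, with all moments. It follows that $a_m\sim m\kappa/4$, so $1-y\sim p/\kappa$. It also follows that the coefficients of $R$ grow at most polynomially in $\kappa$.

Clearly $y<1$. Suppose $y=-1$ somewhere. At the last such point $y'\ge0$, so (A.4) gives $y'=2p$ and (A.3) gives $B=0$, which is impossible. Thus $|y|<1$. Now (A.4) excludes a local minimum with $y\le0$, so $y>0$.

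Define $\xi$ by $y=s(ce^\xi)$, that is, $e^{2\xi}=4p^2y/\{\kappa^2(1-y^2)^2\}$. Since $c\,ds/dc=2s(1-s^2)/(1+3s^2)$, equation (A.4) becomes

$$\kappa^2(e^{2\xi}-1)=\frac{4p^2y\,(1-e^{-2\xi})}{(1-y^2)^2}=\frac{2y}{1+3y^2}\,\xi''+\frac{4y(1-5y^2)}{(1+3y^2)^3}(1+\xi')^2. \tag{A.5}$$

At a local maximum of $\xi$ this gives $1-e^{-2\xi}\le p^{-2}$. At a local minimum it gives $1-e^{-2\xi}\ge-p^{-2}$. The limits of $1-e^{-2\xi}$ as $\kappa\to0$ and $\kappa\to\infty$ are $p^{-2}$ and $0$. Therefore $|\xi|\le p^{-2}\le1/4$.

Finally, if $\pm\xi-10\kappa^{-2}$ is positive somewhere, it has a positive maximum. There $10\kappa^{-2}<1/4$, so $|\xi'|\le1/2$ and $\pm\xi''\le1$. After multiplication by $\pm1$, the last member of (A.5) is at most $10$, while the first is at least $\kappa^2|\xi|>10$. This is a contradiction. □

**Proof of Result 3.1.** *The norm.* The function $\log\{s/(1-s)\}$ is Lipschitz in $\log c$. So Lemma A.1 gives

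$$1-y\asymp1-s,\qquad |y-s|\le Cs(1-s)|\xi|,\qquad \sup_x\kappa|\xi|+\int_{\mathbb R}\kappa|\xi|\,dx\le C .$$

Put $H:=h\,p!/(m!\,t^m)$, which tends to $1$ as $\kappa\to0$. By (A.2), $(\log H)'=B-p$. Using (A.3) and $s/(1-s)\le c$, we get

$$H=\sqrt{1-y}\,\exp\int_{-\infty}^x\frac{py}{1-y}\ \asymp\ \sqrt{1-s}\,\exp\int_{-\infty}^x\frac{ps}{1-s}. \tag{A.6}$$

*A linear equation.* Let $\mathcal D:=2^mR((\partial-1)/2)=\partial^m+e_1\partial^{m-1}+\cdots$. Then $d_\nu=2\nu\,\mathcal D\mathcal I_\nu/(2^mh\kappa)$. By (2.3), $\mathcal D$ annihilates $\mathcal I_1,\mathcal I_3,\dots,\mathcal I_{p-1}$. Also $e_1=-m-2\sum_{j<m}b_j$, so (A.2) gives $\kappa^2+2e_1'=\kappa^2y$. Consequently the operator

$$\mathcal D(\partial^2-\kappa^2)-(\partial^2-\kappa^2y)\mathcal D$$

has order less than $m$. Since $(\partial^2-\kappa^2)\mathcal I_\nu=\nu^2\mathcal I_\nu$, it annihilates $m$ independent analytic functions, so it is zero. This is Crum's transformation, and it gives

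$$(\mathcal D\mathcal I_\nu)''=(\nu^2+\kappa^2y)\,\mathcal D\mathcal I_\nu. \tag{A.7}$$

Extracting the leading term as $\kappa\to0$, we obtain for $\operatorname{Re}\nu\ge2$

$$d_\nu=A_\nu\Big(\frac\kappa2\Big)^{\nu-p-1}\frac{\chi_\nu}H,\qquad A_\nu:=\binom{(\nu-1)/2}{m}\frac{p!}{\Gamma(\nu)}, \tag{A.8}$$

where $\chi_\nu$ solves

$$\chi_\nu(x)=1+\int_{-\infty}^x\Big(\int_0^{x-v}e^{-2\nu v_1}dv_1\Big)e^{2v}y(v)\chi_\nu(v)\,dv .$$

Since $y>0$, iteration gives

$$|\chi_\nu|\le\chi_{\operatorname{Re}\nu}\le\chi_2 . \tag{A.9}$$

For real $\nu$, the function $\chi_\nu$ is positive and increasing. This proves the assertion on the sign.

*Its solution.* For real $\nu\ge2$ put $w_\nu:=\nu+\chi_\nu'/\chi_\nu\ge\nu$, so that $w_\nu'+w_\nu^2=\nu^2+\kappa^2y$. Let $Z:=(\nu^2+\kappa^2s)^{1/2}$ and $q:=Z'/(2Z)$. The logarithmic derivative of $\kappa^2s$ lies in $[2,4]$ and has a bounded derivative. Hence $0\le q\le1$ and $|q'|\le Cq$. The error $\eta:=w_\nu-Z+q$ vanishes at $-\infty$ and satisfies

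$$\eta'+(w_\nu+Z-q)\eta=G:=\kappa^2(y-s)+q'-q^2 .$$

Here $w_\nu+Z-q\ge Z$. Moreover $|G|/Z\le C(\kappa|\xi|+q/Z)$, which has uniformly bounded supremum and integral. From $|\eta|'\le-Z|\eta|+|G|$ we get $\sup|\eta|\le C$. From $(|\eta|/Z)'\le-|\eta|+|G|/Z$ we get $\int|\eta|\,dx\le C$. Therefore

$$w_\nu=Z+O(1),\qquad \chi_\nu\asymp(\nu/Z)^{1/2}\exp\int_{-\infty}^x(Z-\nu). \tag{A.10}$$

With $r=\nu/p$, Stirling's formula, and the reflection formula when $\nu<p$, give

$$|A_\nu|\asymp\nu^{1/2}(e/p)^{\nu-p}\,r^{-\nu/2}\,|r-1|^{-(\nu-p)/2}$$

for the stated values of $\nu$. Substituting this, (A.6) and (A.10) in (A.8) completes the proof. □

Put $\sigma:=c\sqrt s=2s/(1-s^2)$, $z:=(r^2+\sigma^2)^{1/2}$ and $z_1:=(1+\sigma^2)^{1/2}=(1+s^2)/(1-s^2)$. The definition of $\varphi$ gives

$$c\,\partial_c\varphi=z-1/(1-s), \tag{A.11}$$

which has the sign of $r-\rho$.

**Lemma A.2.** *The function $r\mapsto\varphi(c,r)$ has the following properties.*

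*a) At $r=0$ its value is $\Phi(c)$, its derivative is $0$, and its second derivative is $(3s-1)/\{2\sigma(1-s)\}$.*

*b) On each closed subinterval of $[0,1]$ its maximum is attained at an endpoint.*

*c) On $[1,\infty)$ it is concave, vanishes with its derivative at $\rho$, and is at most $-\frac12\{r/\rho-1-\log(r/\rho)\}$.*

*Proof.* By (A.11), $c\,\partial_c\varphi(c,0)=-1/(1+s)$. Both $\varphi(c,0)$ and $\Phi(c)$ equal $-\log(ec/2)+o(1)$ as $c\to0$, so they coincide. Next, for $r>0$ with $r\ne1$,

$$\partial_r\varphi=\frac12\log\frac{\sigma(rz_1+z)}{|r-1|(z+r)^2},\qquad \partial_r^2\varphi=\frac1z\Big\{\frac{z+z_1}{2(1-r^2)}-1\Big\}.$$

In the first identity, the difference of the two sides tends to $0$ as $c\to0$, and $c\,\partial_c$ of each side is $r/z$. To check the latter, use $d\log c=\{1-1/(2z_1)\}\,d\log\sigma$ and $(zz_1-r)(rz_1+z)=\sigma^2(rz+z_1)$. The second identity follows by differentiation. Letting $r\to0$ gives a).

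The expression in braces increases on $[0,1)$. Since $\partial_r\varphi$ starts at $0$, it can change sign there only from negative to positive. This gives b).

At $r=\rho$ we have $z=1/(1-s)$, and substitution shows that $\sigma(\rho z_1+z)=(\rho-1)(z+\rho)^2$. Hence $\partial_r\varphi(c,\rho)=0$. By (A.11), $\varphi(c,\rho(c))$ is then constant, and its limit as $c\to0$ is $0$. Finally $\partial_r^2\varphi\le-1/(2r^2)$ for $r>1$, and two integrations give c). □

The differences $d_\nu$ at integers only relate harmonics of the same parity. The next lemma links the two parities.

**Lemma A.3.** *For every integer $\ell\ge2$, $|\lambda_\ell-\lambda_{\ell+1}|\le3|d_{\ell+1/2}|$.*

*Proof.* Put $a:=\ell+1/2$. For real $v$,

$$\Big|\frac{A_{a+\mathrm iv}}{A_a}\Big|^2=\prod_{j=1}^m\Big(1+\frac{v^2}{(a-2j+1)^2}\Big)\prod_{k\ge0}\Big(1+\frac{v^2}{(a+k)^2}\Big).$$

Recall that $\cosh\pi v=\prod_{k\ge0}\{1+v^2/(k+1/2)^2\}$. The numbers $|a-2j+1|$ are distinct half-integers, so the first product is at most $\cosh\pi v$. Since $a\ge5/2$, the second is at most $(1+4v^2/9)^{-2}\cosh\pi v$. By (A.8) and (A.9),

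$$\Big|\frac{d_{a+\mathrm iv}}{\sin\pi(a+\mathrm iv)}\Big|\le\frac{|d_a|}{1+4v^2/9}.$$

Integrate $d_\nu/\sin\pi\nu$ around the strip $a\le\operatorname{Re}\nu\le a+K$, where $K$ is an integer. The horizontal ends contribute nothing, since $|d_\nu|$ grows at most like a power of $|\nu|$ times $e^{\pi|\operatorname{Im}\nu|/2}$. The right side contributes $O(|d_{a+K}|)$, which tends to $0$ as $K\to\infty$ by (A.8) and (A.9). Thus

$$|\lambda_\ell-\lambda_{\ell+1}|=\Big|\sum_{\nu>\ell}(-1)^\nu d_\nu\Big|\le\frac{|d_a|}2\int_{\mathbb R}\frac{dv}{1+4v^2/9}\le3|d_a|. \qquad\square$$

**Proof of Result 3.2.** We have $(1-s)Z\ge2ps/(1+s)$, and $(1-s)Z\le p$ when $\nu\le p$. For the values of $\nu$ allowed in Result 3.1, it follows that

$$|d_\nu|\le\frac{C\nu\,e^{p\varphi(c,\nu/p)}}{\kappa\sqrt p}\ \text{ if }c\ge c_0,\qquad |d_\nu|\ge\frac{\epsilon\nu\,e^{p\varphi(c,\nu/p)}}{\kappa\sqrt p}\ \text{ if }\nu\le p. \tag{A.12}$$

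The second bound holds for all $c>0$.

Let $c\ge c_0$, so that $N\asymp\sqrt{p\kappa}$ and $\rho\ge1+\epsilon$. For $v>0$ one has $ve^{-m(v-1-\log v)}\le Ce^{-\epsilon\sqrt p\,|v-1|}$. With $v=\nu/N$, Lemma A.2 c) gives

$$0<d_\nu\le C\kappa^{-1/2}e^{-\epsilon|\nu-N|/\sqrt\kappa},\qquad \nu\ge p. \tag{A.13}$$

Sum the bounds of Lemma A.3, starting from $\lambda_p=1$ if $\ell\le N$ and from infinity if $\ell>N$. This proves i).

Next we claim that

$$e^{p\varphi(c,r)}\le e^{p\Phi(c)-\epsilon pr^2}+e^{-\epsilon p},\qquad 0\le r\le1. \tag{A.14}$$

Lemma A.2 c) gives $\varphi(c,1)\le-\epsilon$. If $c\ge1$, then $\Phi(c)\le\Phi(1)<0$, and b) proves the claim. If $c_0\le c\le1$, then $s\le c^2/4<1/3$. By a) and compactness, there is $r_0>0$ such that $-Cr^2\le\varphi-\Phi\le-\epsilon r^2$ on $[0,r_0]$. Applying b) on $[r_0,1]$ proves the claim again.

By (2.3) and Lemma A.3, $|\lambda_\ell-1|\le3|d_{\ell+1/2}|$ for odd $\ell\in[3,p)$, and $|\lambda_1-1|\le|d_2|+3|d_{5/2}|$. So ii) follows from (A.12)–(A.14).

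The lower bounds give, for a suitable $p_0$,

$$|d_\nu|\ge\epsilon\Lambda\quad\text{for even }\nu\in[\sqrt p,2\sqrt p],\ \ c_0\le c\le1,\ \ p\ge p_0. \tag{A.15}$$

If $c>1$ or $p<p_0$, then $\sqrt p\,\Lambda^2\le C$. Combining these facts with ii), we get

$$\epsilon\sqrt p\,\Lambda^2-C\le\sum_{|\ell|<p}(\lambda_\ell-1)^2\le C\sqrt p\,\Lambda^2+C,\qquad \sum_{|\ell|<p}|\lambda_\ell-1|\le C\sqrt p\,\Lambda+C .$$

By i), $\sum_{|\ell|\ge p}\lambda_\ell^2=2(N-p)+O(\sqrt\kappa)$. Now iii) follows from Parseval's identity and $\Lambda\le\delta\Lambda^2+1/\delta$ with $\delta$ small. □

**Proof of Result 3.3.** By Parseval's identity,

$$2\pi\,\mathrm{MISE}=\sum_{\ell\in\mathbb Z}(1-\lambda_\ell)^2|f_\ell|^2+\frac1n\sum_{\ell\in\mathbb Z}\lambda_\ell^2(1-|f_\ell|^2). \tag{A.16}$$

So consistency at every square integrable density is equivalent to the three conditions

- (C1) $\sum_\ell\lambda_\ell^2=o(n)$;
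- (C2) $\lambda_\ell\to1$ for each $\ell$;
- (C3) $\sup_\ell|\lambda_\ell|=O(1)$.

Sufficiency is dominated convergence. For necessity, the uniform density gives (C1). Since densities span $L^2$, the Fourier multipliers converge strongly to the identity, which gives (C2) and, by uniform boundedness, (C3).

Passing to subsequences, we may assume that the degree has fixed parity and is either constant or tends to infinity. If $p\to\infty$, then for fixed $K$

$$p\,\Phi^{-1}\{(\log p+K)/p\}=c_*p-c_{**}(\log p+K)+o(1).$$

So iii) is then equivalent to $\Lambda=O(1)$, and it implies i). If $p$ is constant, i) implies both iii) and $\Lambda=O(1)$.

Degree one involves the von Mises kernel $L_0$. For it, $\lambda_\ell=\mathcal I_\ell(\kappa)/\mathcal I_0(\kappa)\in(0,1]$, $1-\lambda_\ell\le C\ell^2/\kappa$ and $\sum\lambda_\ell^2\le C\sqrt{1+\kappa}$.

*Sufficiency.* Let the degree be even. Under i)–iii), $c$ is bounded away from $0$. Result 3.2 gives (C1) and (C3), and also (C2) if $p\to\infty$. If $p$ is constant, then $d_2$ and each $d_{\ell+1/2}$, $\ell\ge2$, tend to $0$ by (A.12) and Lemma A.2. So (C2) follows from $\lambda_2=1$ and Lemma A.3. Odd degrees follow from Result 2.2 and convexity of the risk.

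*Necessity of i) for constant degree.* Suppose $\kappa$ is bounded along a subsequence. For even $p$, (A.8) and (A.9) bound the $d_\nu$ with $\nu\ge p+1$ by a fixed summable sequence. So $\lambda_\ell\le1/2$ for all large $\ell$, uniformly along the subsequence. By Result 2.2 the same holds for odd degrees. This contradicts (C2).

*Necessity of iii) for growing degree.* Write the degree as $p$ or $p+1$, with $p$ even. The kernel is $(1-\alpha)L_p+\alpha L_{p+2}$, where $\alpha=0$ in the even case. A superscript $+$ marks quantities of degree $p+2$. By (C3), the numbers $\bar d_\nu:=(1-\alpha)d_\nu+\alpha d_\nu^+$ are uniformly bounded at the integers. Suppose that $\Lambda\to\infty$ along a subsequence. We may assume that $c\to c_\infty\in[0,c_*]$.

We have $\mathcal D^+=(\partial-w_{p+1})\mathcal D$, because both operators are monic of order $m+1$ and annihilate $\mathcal I_1,\mathcal I_3,\dots,\mathcal I_{p+1}$. Put

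$$F:=\mathcal D(\kappa e^{\kappa\cos u})=2^{m+1}\pi h\kappa L_p,\qquad \zeta:=\frac{\alpha h}{2(1-\alpha)h^+},\qquad \tau_\nu:=\zeta(w_{p+1}-w_\nu).$$

Then, the second identity holding where $F\neq0$,

$$\alpha d_\nu^+=-\tau_\nu(1-\alpha)d_\nu,\qquad \alpha L_{p+2}=-\zeta(w_{p+1}-F'/F)(1-\alpha)L_p. \tag{A.17}$$

For even $\nu\in[2,p]$, the signs of $d_\nu$ and $d_\nu^+$ are opposite. Hence $\tau_\nu\ge0$ and

$$|\bar d_\nu|\ge\frac{|1-\tau_\nu|}{1+\tau_\nu}\min(|d_\nu|,|d_\nu^+|). \tag{A.18}$$

*Case $c_\infty<c_*$.* Fix $c_1\in(c_\infty,c_*)$, and $\delta\in(0,1/4)$ such that $\varphi(c_1,\cdot)>0$ on $[0,3\delta]$. Take even $\nu_1\sim\delta p$ and $\nu_2\sim2\delta p$. By (A.11) and (A.12), the minimum in (A.18) tends to infinity at both frequencies. By (A.10), $w_{\nu_2}-w_{\nu_1}\ge\epsilon p$ and $w_{p+1}\le Cp$, so $\tau_{\nu_1}\ge(1+\epsilon)\tau_{\nu_2}$. These two numbers cannot both be close to $1$. Thus $\bar d_\nu$ is unbounded, a contradiction.

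*Case $c_\infty=c_*$.* Take an even $\nu\in[\sqrt{p+2},2\sqrt p]$. Since $\Lambda^+\asymp\Lambda$, the minimum in (A.18) tends to infinity by (A.15). By (A.10), $w_\nu/w_{p+1}$ has a positive limit. We therefore obtain the same contradiction once we show that

$$\limsup\zeta w_{p+1}\le1. \tag{A.19}$$

This is trivial when $\alpha=0$. For odd degree we use two steps.

First, $F'/F\le0$ on a fixed arc $|u-\pi|\le\delta$, with $\delta<\pi/3$. Indeed $F\sin u=2\sum_{j\ge1}j\,\mathcal D\mathcal I_j\sin ju$. Writing $\omega=\cos u$, (A.7) gives

$$F''=(\kappa^2y+1)F+3\omega\,\partial_\omega F-\sin^2u\,\partial_\omega^2F .$$

Let $\omega\le-1/2$ and $\kappa\ge p/2$. Result 2.1 gives $F\ne0$ and $|\partial_\omega^jF/F|\le(\kappa+p)^j\le(3\kappa)^j$. Lemma A.1 gives $y\ge\epsilon$. So, for small $\delta$ and large $p$, $F''/F>0$ on the arc for all $\kappa\ge p/2$. There $|F|$ is convex in $x$. It tends to $0$ as $\kappa\to\infty$, since the coefficients of $R$ grow polynomially. Hence it is decreasing.

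Second, this arc carries asymptotically all of $\mu(L_p)=(-1)^m\int U(-\cos u)\,du$. Since $\Phi(c)\to0$, Result 3.2 gives $\sup|L_p|\le e^{o(p)}$. That is,

$$|U(v)|\le e^{\kappa v+o(p)},\qquad -1\le v\le1. \tag{A.20}$$

For a lower bound when $v>0$, keep only the term $(-\vartheta)_m$ in the proof of Result 2.1. The Laplace representation of $e^{-2v\sqrt t}$ and Jensen's inequality give

$$\begin{aligned}2\pi h\,e^{-\kappa v}U(v)\ge(-t)^m\partial_t^me^{-2v\sqrt t}&=\frac{\kappa v}{2\sqrt\pi}\int_0^\infty a^{m-3/2}e^{-a-\kappa^2v^2/(4a)}da\\&\ge\frac{\kappa v}{2\sqrt\pi}\,\Gamma(m-\tfrac12)\,e^{-\kappa^2v^2/(2p-6)} .\end{aligned}$$

Eventually $0.79\le c\le0.8$. On $(0,0.8]$ we have $s/(1-s)\le0.3c^2$, so (A.6) gives $H\le Ce^{p/10}$. For large $p$ it follows that

$$p^{-1}\log U(1/2)\ge\frac c2+\log\frac2{ec}-\frac{c^2}8-\frac1{10}+o(1)>\frac1{10}.$$

On the other hand, (A.20) gives $U(1/20)\le e^{p/20}$. As $U$ has nonnegative coefficients, $\log U$ is convex in $\log v$. Its slope is therefore at least $\epsilon p$ for $v\ge1/2$. Using monotonicity for $v\ge0$ and (A.20) for $v\le0$, we obtain

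$$|U(v)|\le e^{-\epsilon p}\,U(\cos(\delta/2)),\qquad -1\le v\le\cos\delta .$$

This proves the second step. The same argument applies to $L_{p+2}$.

By the first step and (A.17), $\alpha|L_{p+2}|\ge\zeta w_{p+1}(1-\alpha)|L_p|$ on the arc. The proof of Result 2.2 gives $\alpha|\mu(L_{p+2})|=(1-\alpha)|\mu(L_p)|$. The second step now yields (A.19).

*Necessity of ii).* We now know that $c\ge c_0$ for some $c_0>0$. For even $p$ and even $\ell\in[0,\delta N]$ with $\delta\le1/2$, (2.3) and (A.13) give

$$0\le1-\lambda_\ell\le C\delta N\kappa^{-1/2}e^{-\epsilon N/(2\sqrt\kappa)}\le C\delta .$$

So $\lambda_\ell\ge1/2$ for even $\ell\in[0,\epsilon\sqrt{p\kappa}]$. By Result 2.2 this extends to odd degrees. Hence

$$\sum_\ell\lambda_\ell^2\ge\epsilon\sqrt{p\kappa}\qquad\text{whenever }c\ge c_0, \tag{A.21}$$

and (C1) implies ii). □

**Proof of Result 3.4.** The function $J$ is continuous and $J\le-\Phi$. By Lemma A.2, $J(c)>0$ exactly when $c>c_*$. Also $J<\gamma\rho$, because $\gamma r-\varphi$ has value $\gamma\rho$ and positive derivative at $\rho$. Since $-\Phi/\rho\to0$ at both ends of $(c_*,\infty)$, the maximum defining $\mathcal E(\gamma)$ is attained and lies in $(0,1)$.

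Put $S:=\sup_{\ell\ge1}|1-\lambda_\ell|e^{-\gamma\ell}$. Use (A.16), testing the lower bound on the uniform density and on the densities $(1+\epsilon e^{-\gamma\ell}\cos\ell u)/(2\pi)$. This gives

$$\max\Big\{\epsilon S^2,\ \frac1n\Big(\int L_p^2-\frac1{2\pi}\Big)\Big\}\le\sup_{\mathcal F}\mathrm{MISE}\le CS^2+\frac1n\int L_p^2. \tag{A.22}$$

If $p\to\infty$ and $c\to c_\infty\in(0,\infty)$, then

$$p^{-1}\log S\to-J(c_\infty). \tag{A.23}$$

For the lower bound, apply Result 3.1 and $|d_\nu|\le2Se^{\gamma(\nu+1)}$ at even $\nu$, with $\nu/p$ tending to a minimizer in $J(c_\infty)$. For the upper bound there are three ranges.

- If $\ell<p$, use Result 3.1 and the bounds on $|\lambda_\ell-1|$ stated after (A.14).
- If $p\le\ell\le N$, use $|\lambda_\ell-1|\le3\sum_{p\le j<\ell}d_{j+1/2}$ and the fact that $\varphi$ increases on $[1,\rho]$.
- If $\ell>N$, use $|\lambda_\ell|\le C$ and $J\le\gamma\rho$.

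Fix a maximizing $c$ and $\delta>0$, and take even $p\sim(1+\delta)\log n/\{2J(c)\}$. Then $S^2=o(1/n)$, and $\int L_p^2\sim p\rho/\pi$ by Result 3.2. Letting $\delta\to0$ gives the upper bound on the infimum.

Conversely, consider any sequence with maximal risk $O(n^{-1}\log n)$. By (A.22), eventually $|d_2|\le n^{-1/3}$. By (A.11), $-1\le c\,\partial_c\varphi\le r-1+\sigma$. Integrating from $c=1$ with $r=2/p$, and using (A.12), we find

$$|d_2|\ge C^{-p}c^{1-p}\ \text{ if }c\le1,\qquad |d_2|\ge C^{-p}c^{-1-p}\ \text{ if }c\ge1 .$$

So $c$ is bounded away from $0$, and $\log n\le Cp\log(2+c)$. By (A.21) and (A.22), $p\sqrt c\le C\log n$. Hence $c$ is bounded and $p\asymp\kappa\asymp\log n$.

Along any subsequence with $c\to c_\infty$, (A.22) and (A.23) give $2pJ(c_\infty)\ge(1-o(1))\log n$. In particular $c_\infty>c_*$. By (A.22) and Result 3.2, the maximal risk is then at least

$$(1-o(1))\frac{p\,\rho(c_\infty)}{\pi n}\ge(1-o(1))\frac{\log n}{2\pi\gamma\,\mathcal E(\gamma)\,n}. \qquad\square$$
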